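# Sharp average-case rate of the inertial proximal strictly contractive Peaceman–Rachford splitting method for total variation denoising of long noisy signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial proximal strictly contractive Peaceman–Rachford splitting method (IPSCPRSM) of Deng and Liu, started from zero, on one-dimensional total variation denoising. The data are a bounded piecewise constant signal of length $n$ with $o(n)$ jumps, plus Gaussian noise. All parameters are independent of $n$ and satisfy an explicit step size condition. In the limit $n\to\infty$, the number of iterations after which the mean squared distance to the minimizer stays below $\varepsilon$ is

$$(1+o(1))\,\frac{1-\rho}{27\pi^2\kappa^2\alpha\beta}\,\log^3\frac1\varepsilon\qquad(\varepsilon\to0).$$

Here $\alpha$ is the dual step size, $\beta$ the penalty, $\rho$ the constant inertia, and $\kappa$ a confinement exponent of the noise. The upper and lower bounds have the same leading constant, and it does not involve the proximal terms, whether or not they are indefinite. Under the adaptive inertial rule of Deng and Liu, the formula holds with $\rho=0$.

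**Keywords:** Peaceman–Rachford splitting method; Inertial step; Indefinite proximal term; Total variation; Average-case complexity; Lower bound

## 1. Introduction

This paper concerns the one-dimensional total variation (TV) denoising model [2] in the separable form

$$\min\{\eta\|x\|_1+\tfrac12\|y-b\|^2 \mid x-Dy=0,\ x,y\in\mathbb R^n\},\tag{1.1}$$

where $\eta>0$ and $(Dy)_i=y_i-y_{i+1}$ with $y_{n+1}=0$. The data are $b=f+\xi$, where $f$ is deterministic and the $\xi_i$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. For a penalty $\beta>0$, put

$$\mathcal L_\beta(x,y,\lambda)=\eta\|x\|_1+\tfrac12\|y-b\|^2-\lambda^T(x-Dy)+\tfrac\beta2\|x-Dy\|^2.\tag{1.2}$$

He et al. [3] made the Peaceman–Rachford method convergent by damping its two multiplier updates. Two devices for speeding up such methods are indefinite proximal terms [4] and inertial steps [5,6]. Deng and Liu [1] combined them. With $w=(x,y,\lambda)$, and with the two dual step sizes allowed to differ, their scheme applied to (1.1) is

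$$\begin{cases}
\bar w^k=w^k+\rho_k(w^k-w^{k-1}),\\
x^{k+1}=\arg\min_x\{\mathcal L_\beta(x,\bar y^k,\bar\lambda^k)+\frac{s_1}2\|x-\bar x^k\|^2\},\\
\lambda^{k+\frac12}=\bar\lambda^k-\alpha\beta(x^{k+1}-D\bar y^k),\\
y^{k+1}=\arg\min_y\{\mathcal L_\beta(x^{k+1},y,\lambda^{k+\frac12})+\frac12\|y-\bar y^k\|^2_{s_2I-\beta D^TD}\},\\
\lambda^{k+1}=\lambda^{k+\frac12}-\gamma\beta(x^{k+1}-Dy^{k+1}).
\end{cases}\tag{1.3}$$

IPSCPRSM is the case $\gamma=\alpha\in(0,1)$, $s_1=r_1-\beta\ge0$ and $s_2=\tau r_2$, with $r_2>\beta\|D^TD\|$ and $\tau\in((1+\alpha)/2,1)$. The case $\alpha=0$, $\gamma=1$, $\rho_k=0$ is the linearized alternating direction method of multipliers (ADMM).

The rate given in [1] is $o(1/\sqrt k)$ for the best feasibility and objective residuals. It rests on a summability condition, which is enforced by the rule

$$\rho_k=\min\{\bar\rho,\ 1/(k\|w^k-w^{k-1}\|_H)^2\},\qquad 0\le\bar\rho\le1/3,\tag{1.4}$$

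with $\|\cdot\|_H$ as in (2.1) below. Deng and Liu use (1.1) as a test problem, and they name a better rate as a topic for further work.

On general convex problems, known lower bounds leave little room for improving such rates [7,8]. On (1.1), variable step sizes give a squared error of order $1/k^2$ [9]. Since (1.1) is piecewise linear-quadratic, ADMM and primal–dual methods also converge linearly, with a factor that depends on the instance [10,11]. Average-case rates are known for quadratic problems [12]. These results do not determine the error of (1.3) on a long noisy signal, or how much the two devices contribute. Model (1.1) can be solved directly [13], so its role here is that of a nonsmooth benchmark on which these questions have exact answers.

We keep $\eta$, $\sigma$ and all parameters independent of $n$, with $\alpha,s_1\ge0$ and $\gamma>0$. Put $\vartheta=\alpha+\gamma$ and $\nu=\rho(1+\rho)/(1-\rho)^2$. For constant inertia $\rho_k=\rho$ we assume

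$$0\le\rho<\frac13,\qquad(1+\nu)\vartheta<2,\qquad\frac{s_2}{4\beta}>\alpha+\frac{(1-\alpha)^2}{(1-\nu)(2-(1+\nu)\vartheta)}.\tag{1.5}$$

Let $\kappa$ be the exponential decay rate of the probability that the partial sums of $\xi$ stay in $[-\eta,\eta]$ (Lemma 2.1), and define

$$a=\frac{\vartheta\beta}{1-\rho},\qquad c_*=\frac32\,(4\pi^2\kappa^2a)^{1/3}.\tag{1.6}$$

Start from zero. For every bounded signal, and away from the two ends, we prove that the expected squared error per entry is at most $\exp(-(c_*-o(1))k^{1/3})$. For long piecewise constant signals we prove the matching lower bound on the sum of the errors of eight consecutive iterates. This determines the iteration complexity up to a factor $1+o(1)$ (Theorem 4.2).

**Remark 1.1.** We have $\|D^TD\|<4$, with limit $4$ as $n\to\infty$, so a choice of $r_2$ that is valid for all $n$ satisfies $r_2\ge4\beta$. For $\gamma=\alpha$ and $\rho=0$, the last inequality in (1.5) reads $\tau r_2>2\beta(1+\alpha)$. Thus every pair $(\alpha,\tau)$ allowed in [1] is covered, either with the rule (1.4) or with sufficiently small constant inertia.

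**Remark 1.2.** The exponent $1/3$ comes from the identity

$$\min_{L>0}\Big\{\kappa L+\frac{2a\pi^2k}{L^2}\Big\}=c_*k^{1/3},\tag{1.7}$$

which balances the rarity of a flat piece of length $L$ against its slow relaxation. This mechanism is classical for random walks among traps, where it is due to Balagurov and Vaks [14] and Donsker and Varadhan [15]. The connection between TV denoising and paths in a tube is the taut string description [16]; see [17] for the Brownian case. What has to be shown here is that the nonlinear iteration (1.3), whose active set changes with time, attains (1.7) from its usual starting point. We know of no earlier result giving this exponent or this constant for a splitting method.

Section 2 collects optimality conditions and probability estimates. Section 3 proves the upper bound, and Section 4 constructs the data that give the lower bound. Section 5 compares the result with the experiments of [1], and Section 6 concludes.

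## 2. Preliminaries

Unless stated otherwise, $\rho_k=\rho$ and (1.5) holds. Intervals of indices are intervals of integers. The letters $c,C$ denote positive constants that may depend on $\eta$, $\sigma$ and the parameters, but not on $n$ or $k$.

Put $u=\lambda+\alpha\beta Dy$ and $H_0=s_2I-\alpha\beta D^TD$, and define

$$\|w\|_H^2=s_1\|x\|^2+\|y\|_{H_0}^2+\frac1{\vartheta\beta}\|u\|^2.\tag{2.1}$$

By (1.5), this form is equivalent to $s_1\|x\|^2+\|y\|^2+\|\lambda\|^2$, uniformly in $n$. For $\gamma=\alpha$ it is the form used in [1].

### 2.1. Optimality conditions

Problem (1.1) has a unique saddle point $w^*$. With $\lambda_0^*=0$, it is characterized by

$$x^*=Dy^*,\qquad\lambda^*\in\eta\,\partial\|x^*\|_1,\qquad b_i-y_i^*=\lambda_i^*-\lambda_{i-1}^*.\tag{2.2}$$

In particular $|\lambda_i^*|\le\eta$ and $|y_i^*-b_i|\le2\eta$. The optimality conditions of the two subproblems turn (1.3) into

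$$\begin{aligned}
&p^{k+1}:=\bar u^k+(1-\alpha)\beta D\bar y^k-\beta x^{k+1}-s_1(x^{k+1}-\bar x^k)\in\eta\,\partial\|x^{k+1}\|_1,\\
&q^{k+1}:=\bar u^k+\beta D\bar y^k-(1+\alpha)\beta x^{k+1},\\
&y^{k+1}-b+s_2(y^{k+1}-\bar y^k)+D^Tq^{k+1}=0,\\
&u^{k+1}-\bar u^k+\vartheta\beta(x^{k+1}-Dy^{k+1})=0.
\end{aligned}\tag{2.3}$$

The constant sequence $w^*$ solves (2.3) with $p=q=\lambda^*$.

The $i$th entries of $w^{k+1},p^{k+1},q^{k+1}$ depend only on the entries of $w^k,w^{k-1},b$ within distance $2$ of $i$. We call this property *locality*.

If $p\in\eta\,\partial\|x\|_1$, then

$$\begin{aligned}
(p_i-\lambda_i^*)(x_i-x_i^*)&=(\eta|x_i|-\lambda_i^*x_i)+(\eta|x_i^*|-p_ix_i^*)\\
&\ge(\eta-|\lambda_i^*|)|x_i|+|x_i^*|\,|p_i-\lambda_i^*|.
\end{aligned}\tag{2.4}$$

### 2.2. Flat blocks

We use Anderson's inequality [18]: if $X$ is a centered Gaussian vector and $\mathcal K$ is a symmetric convex set, then $\mathbb P(X+v\in\mathcal K)\le\mathbb P(X\in\mathcal K)$ for every $v$. For $t>0$ let

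$$\Phi_m(t)=\mathbb P\Big(\max_{i\le m}|\xi_1+\dots+\xi_i|\le t\Big).$$

**Lemma 2.1.** *The limit $\kappa(t)=-\lim_m m^{-1}\log\Phi_m(t)$ exists, lies in $(0,\infty)$, and is continuous in $t$. Moreover, $\Phi_m(vt)\le v^m\Phi_m(t)$ for $v\ge1$.*

**Proof.** Conditioning on the first $m$ variables and applying Anderson's inequality gives $\Phi_{m+m'}\le\Phi_m\Phi_{m'}$, so the limit exists. It is positive because $\Phi_1<1$, and finite because $\Phi_m(t)\ge\mathbb P(0\le\xi_1\le t)^m$. The last assertion follows from the substitution $\xi\mapsto v\xi$ in the Gaussian integral. It implies $0\le\kappa(t)-\kappa(vt)\le\log v$, which gives continuity. $\square$

We write $\kappa=\kappa(\eta)$. Cut the indices into consecutive blocks of length $\ell\ge2$. A block $[t+1,t+\ell]$ is *flat* if there are real numbers $z,v$ with

$$\Big|z+\sum_{j=t+1}^i(b_j-v)\Big|\le\eta+\frac1\ell\qquad(t\le i\le t+\ell).\tag{2.5}$$

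This event depends only on the data in the block. For an interval $J$, let $N(J)$ be the largest number of indices in a run of consecutive flat blocks contained in $J$.

**Lemma 2.2.** *For every $\varepsilon\in(0,1)$ there is a block length $\ell=\ell(\varepsilon)$ such that, for all $f$, $J$ and $N\ge0$,*

$$\mathbb P(N(J)\ge N)\le|J|\,e^{-(1-\varepsilon)\kappa N}.$$

**Proof.** In (2.5) we have $|z|\le\eta+1$, and $v$ is within $2(\eta+1)$ of the block mean of $b$. Outside an event of probability at most $2e^{-\kappa\ell}$, the block mean of $\xi$ has modulus at most $\sigma\sqrt{2\kappa}$.

Round $z$ and $v$ to grids of mesh $\ell^{-1}$ and $\ell^{-2}$. This leaves $O(\ell^3)$ deterministic pairs and increases the bound in (2.5) to $\eta+2/\ell$. By Anderson's inequality and Lemma 2.1, each pair has probability at most $\Phi_\ell(\eta+2/\ell)\le e^{2/\eta}\Phi_\ell(\eta)$.

For large $\ell$, a block is therefore flat with probability at most $e^{-(1-\varepsilon)\kappa\ell}$. Independence of the blocks and a union bound finish the proof. $\square$

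**Lemma 2.3.** *Let $\varphi$ be supported in $J\subset[1,n-1]$, let $L\ge N(J)+2\ell$, and put $V_i=\min\{|x_i^*|,1\}$. Then*

$$\|\varphi\|\le\frac{\|D^T\varphi\|}{2\sin(\pi/(2L))}+\ell\sqrt L\,\Big(\sum_iV_i\varphi_i^2\Big)^{1/2}.$$

**Proof.** If $\sum|x_i^*|<\ell^{-2}$ on a block $[t+1,t+\ell]$, then (2.2) gives (2.5) with $z=\lambda_t^*$ and $v=y_{t+1}^*$. Hence $\sum V_i\ge\ell^{-2}$ on every block that is not flat.

In each such block contained in $J$, mark an index at which $|\varphi_i|$ is smallest. Also mark the two indices adjacent to $J$, where $\varphi$ vanishes. Consecutive marks are at most $L$ apart. Let $\hat\varphi$ be the linear interpolant of $\varphi$ at the marks. By convexity,

$$\|\hat\varphi\|^2\le L\sum_{i\text{ marked}}\varphi_i^2\le L\ell^2\sum_iV_i\varphi_i^2.$$

Between two marks, the increment of $\hat\varphi$ is the mean increment of $\varphi$. Therefore $\|D^T(\varphi-\hat\varphi)\|\le\|D^T\varphi\|$. Finally, $\varphi-\hat\varphi$ vanishes at the marks, and the least Dirichlet eigenvalue of a path with at most $L$ edges is at least $4\sin^2(\pi/(2L))$. $\square$

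## 3. Convergence analysis

We first derive an energy inequality. We then sharpen it to a decay estimate with the exact leading constant and average over the noise.

### 3.1. An energy inequality

Consider two sequences generated by (1.3), with arbitrary starting points and with data $b+h$ and $b$. The prefix $\delta$ denotes the first minus the second. Put

$$\Delta_k=\delta w^k-\delta w^{k-1},\qquad T_k=\|\Delta_k\|_H^2+\|\Delta_{k-1}\|_H^2,\qquad\Pi_k=\langle\delta p^k,\delta x^k\rangle\ge0.$$

The next lemma combines the contraction argument of [3] with the inertial estimate of [19,20].

**Lemma 3.1.** *There is $\nu_0>0$ such that $E_k=\|\delta w^k\|_H^2-\rho\|\delta w^{k-1}\|_H^2+\nu_0\|\Delta_k\|_H^2$ is equivalent to $\|\delta w^k\|_H^2+\|\delta w^{k-1}\|_H^2$, uniformly in $n$, and*

$$E_{k-1}-E_k\ge2\Pi_k+2\langle\delta y^k-h,\delta y^k\rangle+cT_k\qquad(k\ge1).\tag{3.1}$$

**Proof.** Write $w$ for $\delta w^k$ and $\bar w$ for $\delta\bar w^{k-1}$, and set $z=x-Dy$ and $g=y-\bar y$. The first three relations of (2.3) give

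$$\Pi_k+\langle y-h,y\rangle=\langle\bar u,z\rangle-\beta\|z\|^2-(1-\alpha)\beta\langle Dg,z\rangle-\langle g,H_0y\rangle-s_1\langle x-\bar x,x\rangle.$$

Since $u=\bar u-\vartheta\beta z$, this becomes

$$\|\bar w\|_H^2-\|w\|_H^2=2\Pi_k+2\langle y-h,y\rangle+\Gamma,\tag{3.2}$$

where

$$\Gamma=s_1\|x-\bar x\|^2+\|g\|_{H_0}^2+(2-\vartheta)\beta\|z\|^2+2(1-\alpha)\beta\langle Dg,z\rangle.$$

We have $\|w-\bar w\|_H^2=s_1\|x-\bar x\|^2+\|g\|_{H_0}^2+\vartheta\beta\|z\|^2$ and $\|g\|_{H_0}^2\ge(s_2/4-\alpha\beta)\|Dg\|^2$. By (1.5) and a $2\times2$ determinant test, $\Gamma\ge\nu'\|w-\bar w\|_H^2$ for some $\nu'>\nu$. Now insert into (3.2) the relations

$$\begin{aligned}
\|\bar w\|_H^2&=(1+\rho)\|\delta w^{k-1}\|_H^2-\rho\|\delta w^{k-2}\|_H^2+\rho(1+\rho)\|\Delta_{k-1}\|_H^2,\\
\|w-\bar w\|_H^2&\ge(1-\rho)\|\Delta_k\|_H^2-\rho(1-\rho)\|\Delta_{k-1}\|_H^2.
\end{aligned}$$

The resulting coefficients of $\|\Delta_k\|_H^2$ and $\|\Delta_{k-1}\|_H^2$ are $\nu_+=\nu'(1-\rho)$ and $\nu_-=\rho(1+\rho)+\nu'\rho(1-\rho)$. Their difference is $(\nu'-\nu)(1-\rho)^2>0$, so (3.1) holds with $\nu_0=(\nu_++\nu_-)/2$.

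Finally, $\nu_0>\nu_-\ge\rho/(1-\rho)$, and the equivalence follows from

$$E_k=(1-\rho)\Big\|\delta w^k+\frac\rho{1-\rho}\Delta_k\Big\|_H^2+\Big(\nu_0-\frac\rho{1-\rho}\Big)\|\Delta_k\|_H^2.\qquad\square\tag{3.3}$$

From now on, unless stated otherwise, $h=0$ and the second sequence is $w^*$. Then $E_k$ is nonincreasing. Since $\delta w^k-\delta\bar w^{k-1}=\Delta_k-\rho\Delta_{k-1}$, relations (2.3) imply

$$\|\delta p^k-\delta\lambda^k\|^2+\|\delta q^k-\delta\lambda^k\|^2+\|\delta x^k-D\delta y^k\|^2+\|y^k-\bar y^{k-1}\|^2\le CT_k.\tag{3.4}$$

Together with (3.1) and (3.3), this gives, for every $\varepsilon>0$,

$$\|\delta w^k\|^2+\|\delta p^k\|^2\le CE_{k-1},\qquad aE_k\le(1+\varepsilon)\|\delta q^k\|^2+C_\varepsilon(\|\delta y^k\|^2+T_k).\tag{3.5}$$

### 3.2. The upper bound

**Lemma 3.2.** *Let $\varepsilon\in(0,1)$ and $\ell=\ell(\varepsilon)$. There are $L_0$ and $C_\varepsilon$ with the following property. Suppose that $\delta q^1,\dots,\delta q^k$ are supported in $J\subset[1,n-1]$, and let $L\ge\max\{L_0,N(J)+2\ell\}$. Then*

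$$\theta^kE_k+\sum_{l=1}^k\theta^l\,\Pi_l\le C_\varepsilon E_0,\qquad\text{where }\theta=\exp\frac{2(1-\varepsilon)a\pi^2}{L^2}.\tag{3.6}$$

**Proof.** Fix $\varepsilon'>0$ with $(1+\varepsilon')^{-4}>1-\varepsilon$. Constants in this proof may depend on $\varepsilon$. Put $g^l=y^l-\bar y^{l-1}$.

Apply Lemma 3.1 to $\{w^l\}$ and its shift by one step. This gives quantities $E_l'$, equivalent to $T_l$, such that for $l\ge2$

$$E_{l-1}'-E_l'\ge2\|y^l-y^{l-1}\|^2+c\|\Delta_l-\Delta_{l-1}\|_H^2\ge c\|g^l\|^2.$$

For $Q>0$, the sum $\hat E_l=E_l+QE_l'$ therefore satisfies

$$\hat E_{l-1}-\hat E_l\ge2\Pi_l+2\|\delta y^l\|^2+cT_l+cQ\|g^l\|^2.\tag{3.7}$$

Since $|\delta p_i^l|\le2\eta$, (2.4) and (3.4) give $\sum_iV_i(\delta q_i^l)^2\le4\eta\Pi_l+CT_l$. Also $D^T\delta q^l=-\delta y^l-s_2g^l$. For large $L$, Lemma 2.3 now yields

$$\frac{\pi^2}{L^2}\|\delta q^l\|^2\le(1+\varepsilon')^2\|\delta y^l\|^2+C\|g^l\|^2+\frac CL(\Pi_l+T_l).$$

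Combining this with (3.5), we get

$$\frac{2a\pi^2}{(1+\varepsilon')^4L^2}\hat E_l\le\frac2{1+\varepsilon'}\|\delta y^l\|^2+C\|g^l\|^2+\frac{C(1+Q)}L\big(\Pi_l+T_l+\|\delta y^l\|^2\big).$$

Choose first $Q$ and then $L_0$ large. By (3.7), the right side is at most $\hat E_{l-1}-\hat E_l-\Pi_l$. After enlarging $L_0$, we obtain $\theta\le2$ and $\theta\hat E_l+\Pi_l\le\hat E_{l-1}$ for $2\le l\le k$. Multiply by $\theta^{l-1}$, sum, and use $\hat E_1+\Pi_1\le CE_0$. $\square$

Locality turns this into an estimate for a single entry.

**Lemma 3.3.** *Let $J=[i-4k,i+4k]\subset[1,n-1]$, and let $L$ and $\theta$ be as in Lemma 3.2. If the entries of $\delta w^0$ and $\delta w^{-1}$ within distance $2k$ of $i$ are bounded by $M$, then*

$$|\delta w_i^k|^2+|\delta p_i^k|^2\le C_\varepsilon kM^2\theta^{-k}.$$

**Proof.** Replace the starting points by $w^*$ at distance greater than $2k$ from $i$. This does not change $w_i^k$ or $p_i^k$. The new sequence has $E_0\le CkM^2$, and its errors up to time $k$ are supported in $J$. Apply (3.5) and (3.6). $\square$

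**Theorem 3.1.** *Assume (1.5), with $\rho_k=\rho$ and $w^{-1}=w^0=0$. As $k\to\infty$,*

$$\mathbb E|y_i^k-y_i^*|^2\le(1+\|f\|_\infty^2)\exp\big(-(c_*-o(1))k^{1/3}\big),$$

*uniformly over all $n$, all $f$, and all $i$ with $4k<i<n-4k$.*

**Proof.** By (2.2), Lemma 3.3 applies with $M=C(1+\|f\|_\infty+\max_J|\xi_j|)$. The event $\max_J|\xi_j|>k$ contributes at most $C_\varepsilon(1+\|f\|_\infty^2)e^{-ck^2}$.

On its complement, split according to the value $N$ of $N(J)$ and take $L=N+2\ell+L_0$. By Lemma 2.2 and (1.7), the total contribution is at most

$$C_\varepsilon k^5(1+\|f\|_\infty^2)\exp\big(-(1-\varepsilon)c_*k^{1/3}\big).$$

Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

## 4. A matching lower bound

We construct a set of noise vectors on which the solution has a long flat piece and the iteration is slow. A long flat piece alone is not enough, because the early thresholding steps might cancel the slow component of the error. We therefore show that symmetry makes the early error small, insert a slow component by shifting the noise, and prove that this component survives.

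Throughout the construction, $\|f\|_\infty\le f_{\max}$, $8k\le i_0\le n-8k$, and $f$ is constant on $[i_0-k,i_0+k]$. Relabel the indices so that $i_0=0$. Put

$$L=\big\lfloor(4a\pi^2k/\kappa)^{1/3}\big\rfloor,\qquad B=\big\lceil L/\sqrt{\log L}\,\big\rceil,$$

$$I=[1,L-1],\qquad I'=[-B,0]\cup[L,L+B].$$

Fix a margin $0<\chi<\min\{1,\eta/3\}$. We use Lemmas 2.2, 3.2 and 3.3 with $\varepsilon=1/4$. Constants may now depend on $f_{\max}$, but not on $\chi$ or on the number $t$ introduced below. The symbol $o(\cdot)$ refers to $k\to\infty$ with $\chi$ and $t$ fixed.

We replace the zero starting points by $w^*$ outside $[-3k,3k]$. For large $k$ and up to time $k+7$, this leaves the iterates on $[-2L,2L]$ unchanged and keeps all errors supported in $J_0=[-6k,6k]$.

### 4.1. Construction of the data

Split $[2,L-1]$ into consecutive groups with sizes between $\log^2L$ and $3\log^2L$. Let $X_i$ be the sum of the noise from the start of the group containing $i$ up to $i$, and let $X_1=0$. Define $\Omega$ by the following four independent conditions.

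- **(a)** Every $|X_i|$ is at most $\eta-3\chi$, and the total noise of each group has modulus at most $1/L$.
- **(b)** $|\xi_1+\eta|\le1/L$ and $|\xi_L-\eta|\le1/L$.
- **(c)** For $0\le j\le B$, both $(-1)^j\xi_{-j}$ and $(-1)^{j+1}\xi_{L+1+j}$ lie in $[4\eta+2,4\eta+3]$.
- **(d)** For $J=[-7k,-B-1]$ and for $J=[L+B+2,7k]$, we have $\max_J|\xi_j|\le L$ and $N(J)\le\log^2L$.

A block containing two neighboring indices from (c) cannot be flat. Hence, on $\Omega$,

$$N(J_0)\le L+2\ell,\qquad N(J)\le\log^2L+\ell\quad\text{for intervals }J\subset[-7k,7k]\setminus[1,L].\tag{4.1}$$

These bounds persist under any change of the data on $[1,L]$.

Let $\varphi_i^0=\sin(\pi i/L)$ on $I$ and $\varphi_i^0=0$ elsewhere, and put $h=D^T\varphi^0$. Then $h$ is supported in $[1,L]$, $\|h\|_1\le2$ and $\|h\|^2\le\pi^2/L$.

**Lemma 4.1.** *We have $\mathbb P(\Omega)\ge\exp(-(\kappa(\eta-3\chi)+o(1))L)$. On $\Omega$,*

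$$|x_i^*|\ge1\ \text{ on }I',\qquad x_i^*=0\ \text{ and }\ \lambda_i^*=X_i+o(1)\ \text{ uniformly on }I.$$

*For $0\le t\le\chi$, the saddle point for the data $b+th$ is $(x^*,y^*,\lambda^*+t\varphi^0)$, and $|\lambda_i^*+t\varphi_i^0|\le\eta-\chi$ on $I$.*

**Proof.** A group of size $m$ satisfies (a) with probability at least $c\,\Phi_{m-1}(\eta-3\chi)/L$, and $\log L=o(m)$. Conditions (b) and (c) have probability $e^{-O(B+\log L)}=e^{-o(L)}$. The probability of (d) tends to one by Lemma 2.2. This proves the first claim.

Since $|y_i^*-b_i|\le2\eta$, conditions (b) and (c) give $|x_i^*|\ge1$ on $I'$, with $x_0^*$ and $x_L^*$ positive. Thus $\lambda_0^*=\lambda_L^*=\eta$, and $(y_1^*,\dots,y_L^*)$ is the unique minimizer of

$$\tfrac12\sum_{i=1}^L(y_i-b_i)^2+\eta\sum_{i\in I}|y_i-y_{i+1}|-\eta y_1+\eta y_L.$$

Let $v$ be the mean of $b_1,\dots,b_L$. By (a) and (b),

$$\eta+\sum_{j=1}^i(b_j-v)=X_i+O(\log^{-2}L)\in(-\eta,\eta)\qquad(i\in I).$$

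These numbers are multipliers certifying that the constant vector $v$ is the minimizer, and they equal $\lambda_i^*$ by (2.2). The assertion about $b+th$ follows by substitution into (2.2). $\square$

### 4.2. The initial phase

**Lemma 4.2.** *With $k_1=\lfloor\sqrt L\rfloor$, we have $\mathbb E[E_{k_1}\mid\Omega]=o(L)$.*

**Proof.** All expectations in this proof are conditional on $\Omega$.

*Step 1: the error away from the flat piece.* Let $k_0=\lceil\log^6L\rceil$. By (4.1), Lemma 3.3 applies with length parameter $2\log^2L$ and $M=CL$ to every relevant window that avoids $[1,L]$. Therefore

$$|\delta w_i^l|^2+|\delta p_i^l|^2\le L^{-10}\quad\text{if }k_0-1\le l\le k_1\text{ and }\operatorname{dist}(i,[1,L])>4l.\tag{4.2}$$

Only $O(L^3)$ indices carry any error, so the total contribution of these indices is $o(1)$.

At times $k_0-1$ and $k_0$, the remaining entries depend only on initial errors within distance $6k_0$ of $[1,L]$. Those errors are bounded by $C$. Truncating the initial error to that range and using Lemma 3.1, we get $E_{k_0}\le CL$.

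*Step 2: a period of small dissipation.* The number of terms of $k_0,k_0^4,k_0^{16},\dots$ below $k_1$ tends to infinity. Since $E_l$ is nonincreasing, there is a deterministic $j\ge k_0$ with $j^4\le k_1$ such that

$$\mathcal D:=E_j-E_{j^4}\quad\text{satisfies}\quad\mathbb E\,\mathcal D=o(L).$$

Put $R=j^2$, $I_0=[R,L-2R]$ and $\zeta^l=\delta\lambda^l-\rho\,\delta\lambda^{l-1}$. Define the moving average $(A\varphi)_i=R^{-1}\sum_{m=0}^{R-1}\varphi_{i+m}$ for $i\in I_0$. It has norm at most one in $\ell^1$ and in $\ell^2$, and

$$\|AD\varphi\|\le\frac2R\|\varphi\|,\qquad\|\varphi|_{I_0}-A\varphi\|\le R\|D^T\varphi\|.\tag{4.3}$$

*Step 3: cancellation at time $j$.* For $R\le i\le L-R$, Lemma 4.1 gives $\zeta_i^j=Z_i+o(1)$, where

$$Z_i=\lambda_i^j-\rho\lambda_i^{j-1}-(1-\rho)X_i.$$

The iteration is odd in the data and the starting points. Adding a constant to $b$ on $[i-2j,i+2j]$ does not affect $\lambda_i^j$ or $\lambda_i^{j-1}$. Indeed, within their domain of dependence it only adds to each $y^l$ a constant vector, which $D$ annihilates. Thus $Z_i$ is an odd function of the noise in the groups that meet $[i-2j,i+2j]$.

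Given $\Omega$, the groups are independent and have symmetric laws. Hence $\mathbb EZ_i=0$, and $Z_i,Z_{i'}$ are independent when $|i-i'|>5j$. Since $\sum_iZ_i^2\le CL$, we obtain $\mathbb E\|AZ\|^2\le CjL/R=o(L)$. Consequently

$$\mathbb E\|A\zeta^j\|_1=o(L).\tag{4.4}$$

*Step 4: the error becomes small.* Choose $j'\in(j,j^4]$ with $E_{j'-1}-E_{j'}\le2\mathcal D/R^2$. The multiplier updates give

$$\zeta^l-\zeta^{l-1}=-\vartheta\beta\,\delta x^l+\beta D(\alpha\,\delta\bar y^{l-1}+\gamma\,\delta y^l).$$

By (2.4) and (3.1),

$$\sum_{l=j+1}^{j^4}\sum_{i\in I}|\delta x_i^l|\le\frac{\mathcal D}{2\chi},\qquad\sum_{l=j-1}^{j^4}\|\delta y^l\|\le R\sqrt{\mathcal D}+C\sqrt L.$$

The first inequality in (4.3) now implies

$$\|A(\zeta^{j'}-\zeta^j)\|_1\le C\big(\mathcal D/\chi+\sqrt{L\mathcal D}+L/R\big).$$

The choice of $j'$ gives $\|\delta y^{j'}\|^2+T_{j'}\le C\mathcal D/R^2$. By (2.3) and (3.4), the same bound holds for $\|D^T\delta p^{j'}\|^2$ and for $\|\zeta^{j'}-(1-\rho)\delta p^{j'}\|^2$. Using the second inequality in (4.3), we conclude that

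$$\sum_{i\in I_0}|\delta p_i^{j'}|\le C\big(\|A\zeta^j\|_1+\mathcal D/\chi+\sqrt{L\mathcal D}+L/R\big).$$

By (4.4), the right side has expectation $o(L)$. All entries of $\delta p^{j'}$ are bounded by $2\eta$, and (4.2) covers all but $O(\sqrt L)$ indices outside $I_0$. Thus $\mathbb E\|\delta p^{j'}\|^2=o(L)$. Finally, (3.4) and (3.5) give

$$E_{k_1}\le E_{j'}\le C\big(\|\delta p^{j'}\|^2+\mathcal D/R^2\big).\qquad\square$$

By Markov's inequality, $E_{k_1}=o(L)$ uniformly on a set $\Omega'\subset\Omega$ with $\mathbb P(\Omega')\ge\mathbb P(\Omega)/2$. For fixed $t\in(0,\chi)$, put

$$\Omega_t=\Omega'+th.$$

On $\Omega'$ the noise in $[1,L]$ is bounded by $2\eta+1$, so this shift changes the Gaussian density by a bounded factor. Hence

$$\mathbb P(\Omega_t)\ge\exp\big(-(\kappa(\eta-3\chi)+o(1))L\big).\tag{4.5}$$

The runs with data $b+th$ and $b$ have the same starting points, by Lemma 4.1. By (3.1), the energy of their difference at time $k_1$ is at most $k_1t^2\|h\|^2/2=o(1)$. Their saddle points differ by $(0,0,t\varphi^0)$. For noise in $\Omega_t$, the error relative to the corresponding saddle point therefore satisfies, for large $k$,

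$$\|\delta w^l+(0,0,t\varphi^0)\|_H=o(\sqrt L)\quad(l=k_1-1,k_1),\qquad E_{k_1}\le Ct^2L.\tag{4.6}$$

### 4.3. The slow component

**Lemma 4.3.** *For large $L$ there are numbers $\mu=1-(a\pi^2+o(1))L^{-2}$ and $\mu'=\rho+o(1)$, and a functional*

$$\Psi(w)=\langle U,u\rangle+\langle U',Dy\rangle+s_1\langle U'',x\rangle,$$

*with the following properties. The vectors $U,U',U''$ have bounded entries and are supported in $I\cup I'$, and $\|\vartheta\beta U-\varphi^0\|=o(1)$. The numbers $m_l=\Psi(\delta w^l)-\mu'\Psi(\delta w^{l-1})$ satisfy*

$$|m_l-\mu m_{l-1}|\le C\Big(\sum_{i\in I}|\delta x_i^l|+\sum_{i\in I'}|\delta p_i^l|+L^{-B}\|\delta x^l\|\Big).\tag{4.7}$$

**Proof.** For a small number $d$ and a vector $\varphi$, put $\psi=DD^T\varphi$ and

$$U=\frac{(1-d-s_2d)\varphi+\alpha\beta\psi}{\beta((1-d)\vartheta-(1-\alpha)d)},\qquad G=\psi-dU,$$

$$U'=(1+s_2)\varphi-\vartheta\beta U,\qquad U''=\frac G{1-d},$$

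$$F=\vartheta\beta U-(1+\alpha)\beta\psi+\Big(\beta-\frac{s_1d}{1-d}\Big)G.$$

Write (2.3) for the errors. Pair the $u$-equation with $U$, the $y$-equation with $D^T\varphi$, and the difference between $p$ and its defining expression with $G$. Adding the three identities gives

$$\Psi(\delta w^l)-(1-d)\Psi(\delta\bar w^{l-1})=-\langle F,\delta x^l\rangle-\langle G,\delta p^l\rangle.\tag{4.8}$$

At $d=0$ we have $G=\psi$ and $F=\varphi$. Hence

$$G=(1+O(d))(\psi-\Lambda_1(d)\varphi),\qquad F=(1+O(d))(\varphi-\Lambda_2(d)\psi),$$

with scalar prefactors and with smooth scalar functions $\Lambda_1(d)=d/(\vartheta\beta)+O(d^2)$ and $\Lambda_2(d)=O(d)$.

We now choose $d$ and $\varphi$ so that $G$ vanishes on $I$ and $F$ nearly vanishes off $I$. For $\omega\in[\pi/(L+1),\pi/(L-1)]$, let $d$ and $z$ be the small solutions of

$$\Lambda_1(d)=2-2\cos\omega,\qquad z=-\Lambda_2(d)(1-z)^2.$$

They are continuous in $\omega$ and of size $O(L^{-2})$. At the two endpoints, $\cos(\omega L/2)$ has opposite signs and size of order $1/L$. So some $\omega$ satisfies

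$$\cos(\omega L/2)=z\cos(\omega(L/2-1)).$$

With this $\omega$, define

$$\varphi_i=\cos(\omega(i-L/2))\quad(i\in I),\qquad\varphi_{1-j}=\varphi_{L-1+j}=z^j\varphi_1\quad(1\le j\le B),$$

and let $\varphi$ vanish elsewhere.

The cosine formula also holds at $i=0$ and $i=L$. Since $\psi_i=2\varphi_i-\varphi_{i-1}-\varphi_{i+1}$, we get $G=0$ on $I$. The equation for $z$ gives $F=0$ outside $I$, except at the four indices corresponding to $j=B$ and $j=B+1$. There $F=O(|z|^{B-1})=O(L^{-B})$. Moreover $\|\varphi-\varphi^0\|+\|\psi\|=o(1)$, which gives the claims about $U,U',U''$.

Let $\mu$ and $\mu'$ be the roots of $X^2-(1-d)(1+\rho)X+(1-d)\rho$ near $1$ and $\rho$, respectively. Then

$$(1-\mu)(1-\mu')=d=(\vartheta\beta\pi^2+o(1))L^{-2},$$

and the left side of (4.8) equals $m_l-\mu m_{l-1}$. $\square$

**Theorem 4.1.** *Assume (1.5), with $\rho_k=\rho$ and $w^{-1}=w^0=0$. Suppose that $\|f\|_\infty\le f_{\max}$, that $8k\le i_0\le n-8k$, and that $f$ is constant on $[i_0-k,i_0+k]$. As $k\to\infty$,*

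$$\sum_{l=k}^{k+7}\ \sum_{|i-i_0|\le k}\mathbb E|y_i^l-y_i^*|^2\ge\exp\big(-(c_*+o(1))k^{1/3}\big),$$

*uniformly over such $n$, $f$ and $i_0$.*

**Proof.** We work on $\Omega_t$.

*Step 1: the slow component survives.* We have $\|\varphi^0\|^2=L/2$ and $|\Psi(w)|\le C\sqrt L\,\|w\|_H$. So (4.6) gives

$$m_{k_1}=-\frac{tL}{2a}+o(L).$$

By Lemma 4.1 and (2.4), the two sums in (4.7) add up to at most $\Pi_l/\chi$. Also $\|\delta x^l\|\le C\sqrt L$ for $l>k_1$.

Apply Lemma 3.2 from time $k_1$, with $J=J_0$ and length parameter $L+4\ell$. For large $L$,

$$\theta=\exp\frac{3a\pi^2}{2(L+4\ell)^2}\ge\frac1\mu.$$

Since $\mu^{-k}=e^{O(L)}$ and $L^{-B}\le e^{-L\sqrt{\log L}}$, summing (4.7) with the weights $\mu^{-(l-k_1)}$ yields

$$\big|\mu^{-(k+7-k_1)}m_{k+7}-m_{k_1}\big|\le\frac C\chi E_{k_1}+o(1)\le\frac{Ct^2L}\chi+o(1).$$

Fix $t$ so small that $Ct/\chi\le1/(4a)$. For large $k$ we then have

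$$|m_{k+7}|\ge\frac{tL}{5a}\,\mu^{k+7}.\tag{4.9}$$

*Step 2: it is visible in $y$.* The same application of Lemma 3.2 gives $E_{k-1}=o(1)$. Hence $\|\delta x^l\|+\|\delta p^l\|=o(1)$ for $k\le l\le k+7$. The margins in Lemma 4.1 and the inclusion $p^l\in\eta\,\partial\|x^l\|_1$ then force $\delta x^l=0$ on $I$ and $\delta p^l=0$ on $I'$. In particular, $m_l=\mu m_{l-1}+O(L^{-B})$ at these times.

Let $S$ be the backward shift in $l$, let $W=(1+\rho)S-\rho S^2$, and write $Y=D\delta y$. At these times, (2.3) gives $(1-W)\delta u_i=\vartheta\beta Y_i$ for $i\in I$. For $i\in I'$ it gives

$$\begin{pmatrix}1-W&\vartheta\beta\\-W&\beta+s_1(1-W)\end{pmatrix}\begin{pmatrix}\delta u_i\\\delta x_i\end{pmatrix}=\begin{pmatrix}\vartheta\beta\\(1-\alpha)\beta W\end{pmatrix}Y_i.$$

Consider the following polynomial in $S$, of degree at most six:

$$P(S)=(1-W)\big[(1-W)(\beta+s_1(1-W))+\vartheta\beta W\big].$$

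Multiply the system by its adjugate and by $1-W$. For $i\in I\cup I'$, the values of $P(S)\delta u_i$ and $P(S)\delta x_i$ at times $k+6$ and $k+7$ are then linear combinations of $Y_i^k,\dots,Y_i^{k+7}$ with bounded coefficients. Therefore

$$|(P(S)m)_{k+7}|^2\le CL\sum_{l=k}^{k+7}\ \sum_{|i|\le2L}|\delta y_i^l|^2.$$

On the other hand, $(P(S)m)_{k+7}=P(1/\mu)m_{k+7}+O(L^{-B})$. At $S=1/\mu$ we have $W=1/(1-d)$, so $|P(1/\mu)|\ge cL^{-2}$. By (4.9), everywhere on $\Omega_t$,

$$\sum_{l=k}^{k+7}\ \sum_{|i|\le2L}|\delta y_i^l|^2\ge\exp\Big(-\frac{2a\pi^2k}{L^2}-o(L)\Big).$$

These entries coincide with those of the run started from zero. Multiply by the probability (4.5), let $k\to\infty$, and then let $\chi\to0$. Lemma 2.1, the choice of $L$ and (1.7) give the result. $\square$

### 4.4. Iteration complexity

Take a sequence of signals $f^{(n)}\in\mathbb R^n$ that are uniformly bounded and have $o(n)$ jumps. Define

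$$\operatorname{MSE}(k)=\limsup_{n\to\infty}\frac1n\,\mathbb E\|y^k-y^*\|^2,$$

$$K(\varepsilon)=\min\{k\mid\operatorname{MSE}(l)\le\varepsilon\text{ for all }l\ge k\}.$$

**Theorem 4.2.** *Run (1.3) on these data from $w^{-1}=w^0=0$, with parameters independent of $n$.*

*(i) If $\rho_k=\rho$ and (1.5) holds, then as $\varepsilon\to0$,*

$$K(\varepsilon)=(1+o(1))\,\frac{2(1-\rho)}{27\pi^2\kappa^2(\alpha+\gamma)\beta}\,\log^3\frac1\varepsilon.\tag{4.10}$$

*(ii) If $\rho_k$ is chosen by (1.4) and (1.5) holds with $\rho=0$, then (4.10) holds with $\rho=0$, for every $\bar\rho\in[0,1/3]$.*

**Proof.** (i) For fixed $k$, truncation as in Lemma 3.3, together with Lemma 3.1, bounds $\mathbb E|\delta y_i^k|^2$ uniformly in $i$ and $n$. The $O(k)$ indices near the ends therefore do not affect $\operatorname{MSE}(k)$, and Theorem 3.1 gives

$$\operatorname{MSE}(k)\le\exp\big(-(c_*-o(1))k^{1/3}\big).$$

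All but $o(n)$ indices $i_0$ satisfy the hypotheses of Theorem 4.1. Summing over them gives

$$(2k+1)\sum_{l=k}^{k+7}\operatorname{MSE}(l)\ge\exp\big(-(c_*+o(1))k^{1/3}\big).$$

Hence $K(\varepsilon)=(1+o(1))c_*^{-3}\log^3(1/\varepsilon)$, which is (4.10).

(ii) Rule (1.4) gives $\|\bar w^k-w^k\|_H\le\sqrt{\bar\rho}/k\le1$ for $k\ge1$, and $\bar w^0=w^0$. By (3.2), the map $\bar w^k\mapsto w^{k+1}$ is nonexpansive in $\|\cdot\|_H$. The $k$th iterate is thus within $H$-distance $k$ of the iterate without inertia. This bound is independent of $n$, so the two methods have the same $\operatorname{MSE}(k)$. $\square$

**Remark 4.1.** Formula (4.10) contains neither $s_1$ nor $s_2$, so an indefinite proximal term cannot improve its leading term. Constant inertia gains the factor $1-\rho$ at fixed dual step sizes. However, (1.5) implies

$$a<\frac{2\beta(1-\rho)}{1-\rho+2\rho^2}\le2\beta.$$

For fixed $\beta$, the infimum of the leading constant over the range (1.5) is therefore $1/(27\pi^2\kappa^2\beta)$. It is approached as $\gamma=\alpha\uparrow1$ with $\rho=0$ and $s_2=4\beta$, a choice that uses neither inertia nor an indefinite term.

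## 5. Comparison with reported experiments

By Theorem 4.2, the product $aK(\varepsilon)$ is asymptotically the same for all methods in the range (1.5). Table 5.1 forms the analogous products from the iteration counts for model (1.1) in [1, Table 5.2]. We keep the method names of [1] and take $\alpha=0$ for IADMM and CADMM. No new experiments were run.

**Table 5.1.** Reported iteration counts, with their rounded products by $a$ in parentheses.

| Method | $a$ | $n=100$ | $n=200$ | $n=300$ | $n=400$ | $n=500$ |
|---|---|---|---|---|---|---|
| IADMM | 1.429 | 54 (77) | 70 (100) | 60 (86) | 15 (21) | 30 (43) |
| CADMM | 1.618 | 50 (81) | 64 (104) | 55 (89) | 21 (34) | 29 (47) |
| IDSADMM | 1.9 | 42 (80) | 53 (101) | 46 (87) | 21 (40) | 26 (49) |
| IPGADMM | 1.9 | 44 (84) | 55 (105) | 48 (91) | 21 (40) | 26 (49) |
| GLADMM | 1.99 | 42 (84) | 53 (105) | 46 (92) | 21 (42) | 25 (50) |
| IPSCPRSM | 2.25 | 37 (83) | 46 (104) | 40 (90) | 19 (43) | 22 (50) |

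On the three instances with the longest runs, the counts differ by factors of about $1.5$, while the products agree within $9\%$. The agreement is weaker for $n=500$ and fails for $n=400$, where the runs are shortest.

These experiments use short signals, a residual stopping test, and parameters outside (1.5). The table is therefore only an illustration, and the theorem does not imply it.

## 6. Conclusion

For long piecewise constant signals with Gaussian noise, and under (1.5), we have determined the iteration complexity of IPSCPRSM on one-dimensional TV denoising, including the leading constant. The error decays faster than any power of $k$, but not geometrically. The leading constant depends on the algorithm only through $(\alpha+\gamma)\beta/(1-\rho)$, and the adaptive rule (1.4) leaves it at its value without inertia.

We have not treated constant inertia outside the sufficient condition (1.5), two-dimensional images, or the lower-order terms, in which the proximal parameters may matter.

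## References

[1] Z. Deng, S. Liu, Inertial proximal strictly contractive Peaceman–Rachford splitting method with an indefinite term for convex optimization, J. Comput. Appl. Math. 374 (2020) 112772.

[2] L.I. Rudin, S. Osher, E. Fatemi, Nonlinear total variation based noise removal algorithms, Physica D 60 (1992) 259–268.

[3] B. He, H. Liu, Z. Wang, X. Yuan, A strictly contractive Peaceman–Rachford splitting method for convex programming, SIAM J. Optim. 24 (2014) 1011–1040.

[4] B. He, F. Ma, X. Yuan, Optimally linearizing the alternating direction method of multipliers for convex programming, Comput. Optim. Appl. 75 (2020) 361–388.

[5] C. Chen, R.H. Chan, S. Ma, J. Yang, Inertial proximal ADMM for linearly constrained separable convex optimization, SIAM J. Imaging Sci. 8 (2015) 2239–2267.

[6] M. Dou, H. Li, X. Liu, An inertial proximal Peaceman–Rachford splitting method, Sci. Sin. Math. 47 (2017) 333–348.

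[7] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, in: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp. 115–163.

[8] K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, 2026, arXiv:2608.16610.

[9] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011) 120–145.

[10] W.H. Yang, D. Han, Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems, SIAM J. Numer. Anal. 54 (2016) 625–640.

[11] J. Liang, J. Fadili, G. Peyré, Local linear convergence analysis of primal-dual splitting methods, 2017, arXiv:1705.01926.

[12] F. Pedregosa, D. Scieur, Acceleration through spectral density estimation, in: Proceedings of the 37th International Conference on Machine Learning, 2020.

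[13] L. Condat, A direct algorithm for 1-D total variation denoising, IEEE Signal Process. Lett. 20 (2013) 1054–1057.

[14] B.Ya. Balagurov, V.G. Vaks, Random walks of a particle on lattices with traps, Sov. Phys. JETP 38 (1974) 968–971.

[15] M.D. Donsker, S.R.S. Varadhan, On the number of distinct sites visited by a random walk, Comm. Pure Appl. Math. 32 (1979) 721–747.

[16] E. Mammen, S. van de Geer, Locally adaptive regression splines, Ann. Statist. 25 (1997) 387–413.

[17] E. Schertzer, Renewal structure of the Brownian taut string, 2015, arXiv:1509.07343.

[18] T.W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955) 170–176.

[19] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001) 3–11.

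[20] H. Attouch, A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, Math. Program. 184 (2020) 243–287.
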